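# Armijo Line-search Can Make Gradient Descent Provably Fail: A Sharp Threshold for a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with Armijo line-search (GD-LS) can be exponentially faster than gradient descent with step-size $1/L$ (GD(1/L)), provided that the search may try very large steps. We determine how large these trial steps can safely be for a realizable generalized linear model with a logistic link, that is, a single sigmoid neuron. On this problem GD(1/L) converges linearly, and GD-LS has been argued to be at least as fast. We prove that GD-LS converges on every instance if its trial step at iteration $t$ is $O(\ln^2 t)$. If the trial step grows as $\ln^p t$ for any $p>2$, or polynomially, or geometrically, then GD-LS can diverge in dimension four, for every Armijo constant $c$. For a constant trial step $\eta_{\max}$, the worst-case complexity scales as $\exp(\Theta(\sqrt{\eta_{\max}/c}))$. For $\eta_{\max}=\infty$, GD-LS can diverge from a whole neighbourhood of the origin. Finally, a trial step equal to the reciprocal of the loss avoids divergence and keeps the known speed-ups.

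## 1 Introduction

Armijo line-search (Armijo, 1966) starts from a trial step-size and shrinks it until the loss decreases sufficiently. Vaswani & Babanezhad (2025) showed that it can improve the *rate* of gradient descent (GD), for example on separable logistic regression. This gain needs step-sizes that grow without bound, so their analysis sets the trial step $\eta_{\max}$ to infinity. In practice, one uses a large constant, increases the trial step with time (Lu et al., 2024), or multiplies the last accepted step by a fixed factor (Vaswani et al., 2019).

One of their non-convex applications is the realizable generalized linear model (GLM) with a logistic link. Their Theorem 3 gives a linear rate in terms of $\mu$, the smallest Polyak–Łojasiewicz (PL) constant along the trajectory. They note that an initial excursion could make $\mu$ small, but conclude that GD-LS is no slower than GD(1/L). That comparison uses one value of $\mu$ for two different trajectories. Later results for steepest descent assume a uniform $\mu$ (Vaswani et al., 2026, Thm. 1). We ask when $\mu$ can be replaced by a constant of the problem, and obtain the following answers.

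**Contribution 1.** In Sec. 3, we prove trajectory-free guarantees when the trial step is constant, grows as $O(\ln^2t)$, or equals the reciprocal of the current loss. They do not depend on the dimension or the sample size.

**Contribution 2.** In Sec. 4 and Sec. 5.1, we show that the exponent $2$ is sharp. For every faster power of $\ln t$, and for polynomial or geometric growth, GD-LS can accept every trial step and escape to infinity with loss at least $1/20$. The objective is smooth, has a unique stationary point, and is minimized at a linear rate by GD(1/L).

Earlier negative results have other causes. Auer et al. (1995) create local minima for a single neuron by using non-realizable labels. Asl & Overton (2020) make a line-search fail by using non-smoothness. Closest in design are the chains of saddles and plateaus of Du et al. (2017) and Li et al. (2021). The latter work also shows that a trajectory-dependent constant can hide exponential time. Those chains delay GD with small steps. Ours is harmless to small steps, and the line-search never leaves it.

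**Contribution 3.** In Sec. 5.2, we prove that the dependence $\exp(O(\sqrt{\eta_{\max}/c}))$ on a constant trial step is tight, on a fixed dataset with six distinct points.

**Contribution 4.** In Sec. 5.3, we treat $\eta_{\max}=\infty$. One fixed distribution makes GD-LS diverge from every point near the origin. On finite samples, the number of iterations can exceed any fixed iterated exponential of the sample size.

## 2 Problem Formulation

Let $\sigma(m)=1/(1+e^{-m})$. Given a distribution of features $x\in\mathbb R^d$ and labels $y_x=\sigma(\langle x,\theta^*\rangle)$, we minimize

$$f(\theta)=\mathbb E\,\phi_x(\langle x,\theta\rangle),\qquad \phi_x(m):=\tfrac12(\sigma(m)-y_x)^2 .$$

We call $\langle x,\theta\rangle$ the *logit* of $x$. The uniform distribution on a sample of $n$ points, with repetitions allowed, gives the GLM objective of Vaswani & Babanezhad (2025). Every instance in this paper satisfies the following assumption.

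**Assumption 1.** $\|x\|\le1$ almost surely, $\|\theta^*\|\le D$, and $\mathbb E[xx^\top]\succeq\lambda I$ for some $\lambda>0$.

GD-LS updates $\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t)$. A step-size $\eta$ *passes* if

$$f(\theta_t-\eta\nabla f(\theta_t))\le f(\theta_t)-c\,\eta\,\|\nabla f(\theta_t)\|^2, \tag{1}$$

where $c\in(0,1)$. Given a *trial step* $\bar\eta_t$ and $\beta\in(0,1)$, the method uses the first of $\bar\eta_t,\beta\bar\eta_t,\beta^2\bar\eta_t,\dots$ that passes. The usual choice is $\bar\eta_t=\eta_{\max}$. As in Vaswani & Babanezhad (2025), $\eta_{\max}=\infty$ means using the largest step-size that passes.

A schedule $(\bar\eta_t)$ is *regular with ratio $r$* if $0<\bar\eta_t\le\bar\eta_{t+1}\le r\bar\eta_t$ for all $t$.

The next lemma collects standard properties of the landscape (cf. Yehudai & Shamir, 2020; Mei et al., 2021). Full proofs of all results are in the appendix.

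**Lemma 1.** *The function $f$ is $L$-smooth with $L=1/4$. With $\rho=\|\theta-\theta^*\|$,*

$$\langle\nabla f(\theta),\theta-\theta^*\rangle\ge0,\qquad \|\nabla f(\theta)\|^2\ge\tfrac{\lambda}{8}\,e^{-4(D+\rho)}f(\theta).$$

*Moreover, $f(\theta)<f_\circ:=\lambda e^{-2(D+1)}/32$ implies $\rho<1$.*

Hence $\theta^*$ is the only stationary point, and the rate is governed by how far the iterates stray from it. We bound this distance next.

## 3 GD-LS with Moderate Trial Steps

By smoothness, $\eta_t\ge\underline\eta:=\min\{\inf_t\bar\eta_t,\,8\beta(1-c)\}$. We assume $\underline\eta>0$, and write $\rho_t=\|\theta_t-\theta^*\|$ and $f_t=f(\theta_t)$.

**Theorem 1.** *For $\epsilon\in(0,1/2)$, GD-LS ensures $f(\theta_T)\le\epsilon$ in each of the following cases.*

*(a) $\bar\eta_t\le\eta_{\max}$ for all $t$, and*

$$T\ge\frac{8}{c\,\underline\eta\,\lambda}\exp\Big(4\Big[D+\rho_0+\sqrt{\tfrac{\eta_{\max}}{2c}}\Big]\Big)\ln\frac1\epsilon .$$

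*(b) $\bar\eta_t\le C\ln^2(t+2)$ for all $t$, and $T\ge K\ln(1/\epsilon)$.*

*(c) $\bar\eta_t=1/f(\theta_t)$ for all $t$, and $T\ge K\ln(1/\epsilon)$.*

*Here $K$ depends only on $c,\underline\eta,D,\lambda,\rho_0$ and, in (b), on the arbitrary constant $C$.*

*Proof sketch.* Lemma 1 and Eq. (1) give

$$\rho_{t+1}^2\le\rho_t^2+\bar\eta_t\,(f_t-f_{t+1})/c. \tag{2}$$

This is the quasi-Fejér argument of Burachik et al. (1995), and summing it proves (a). In case (b), a stalled loss forces $\rho_t\le\frac18\ln t+O(1)$. The PL constant is then $\Omega(t^{-1/2})$, which is not summable, so the loss cannot stall. ∎

GD(1/L) is case (a) with $\eta_{\max}=4$ and $c=1/2$. It therefore converges linearly on every instance below.

Case (c) also keeps the speed-ups of Vaswani & Babanezhad (2025). Besides Eq. (1), their deterministic results use only the step-size bound $\eta_t\ge1/(\lambda_0+\lambda_1f(\theta_t))$ of their Lemma 1. With trial step $1/f(\theta_t)$, that bound holds with $\lambda_1$ replaced by $\max\{\lambda_1,1\}$.

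We now build an instance on which the growth allowed by Eq. (2) actually occurs.

## 4 A Chain of Plateaus

Two scales explain the threshold. A passing step of size $\eta$ can have length of order $\sqrt\eta$. Logits of magnitude $M$ freeze GD for about $e^M$ iterations. If the trial step at time $e^M$ is much larger than $M^2$, then GD-LS can leave one plateau by jumping to a deeper one. The difficulty is to repeat this forever in fixed dimension, with the loss decreasing at every jump.

**The chain.** For $j\ge10$, let $s_j=2^{-j}$, $\delta_j=s_j^2/4$, and

$$u_j=\begin{cases}(1,\;s_j^2,\;\sqrt3\,s_j,\;0)&j\text{ even},\\ (s_j^2,\;1,\;-\sqrt3\,s_j,\;0)&j\text{ odd}.\end{cases}$$

If $j$ and $k$ have the same parity, then $\langle u_j,u_k\rangle\in[1,1.001]$. Otherwise $\langle u_j,u_k\rangle=s_j^2-3s_js_k+s_k^2$. Hence

$$\langle u_{k+1},u_k\rangle=-\delta_k,\quad\langle u_{k-1},u_k\rangle=-4\delta_k,\quad\langle u_j,u_k\rangle\ge\tfrac52\delta_k\ \text{ if }|j-k|\ne1. \tag{3}$$

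Far out along $u_k$, the only chain points with negative logits are $u_{k\pm1}$. The least saturated point is $u_{k+1}$, so GD moves along $u_{k+1}$. A long step replaces the pair $\{u_{k-1},u_{k+1}\}$ by $\{u_k,u_{k+2}\}$. This lowers the loss when the weights decrease along the chain.

**The instance $\mathcal D_{N,\alpha}$.** Let $13\le N\le\infty$ and $0<\alpha\le10^{-4}$. The support consists of:

- the points $u_j$ for $10\le j\le N$, with weights $w_j=2^{-j}$ and labels $\sigma(32(1+s_j^2))$;
- the point $v_+=(1,1,0,0)/16$, with weight $\frac78-\sum_jw_j$ and label $\sigma(4)$;
- a point $v_-$, with weight $\frac18$ and label $\sigma(4)$.

For a point $x$ of weight $w_x$, put $\omega_x=w_x(y_x-\frac12)$. We define $v_-$ by the equation

$$-\nabla f(0)=\tfrac14\sum_x\omega_xx=\alpha\Big(u_{11}+\frac{\delta_{11}}{200}e_4\Big). \tag{4}$$

Only $v_-$ has a non-zero fourth coordinate. So the labels are realized by $\theta^*=(32,32,0,\theta_4^*)$ for a suitable $\theta^*_4$. For finite $N$, the instance is a sample of size $n=2^N$. In App. C, we check that $D$ and $1/\lambda$ are bounded in terms of $\alpha$ alone.

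The features have norm at most $1.001$. Halving them and doubling $\theta^*$ gives Assumption 1, and is equivalent to dividing all step-sizes by four. This changes only constants, so we work with the unscaled features.

**The dynamics.** Let $S_k(M)$ be the closed ball of radius $M/100$ around $(M/\delta_k)u_k$. We call $M$ its *depth*. When $k$ is fixed, we write

$$u=u_{k+1},\qquad w=w_{k+1},\qquad m(\theta)=\langle u,\theta\rangle,\qquad\psi(\theta)=-w\,\phi_u'(m(\theta)).$$

A step of size $\eta$ from $\theta$ has *advance* $X=\eta\psi(\theta)$. GD leaves $S_k(M)$ through the convex set

$$C_k(M)=\Big\{\theta=\tfrac{M}{\delta_k}u_k+Yu+e\;:\;Y\ge0,\ \|e\|\le\tfrac M{50},\ m(\theta)\le0\Big\}.$$

**Lemma 2.** *Let $11\le k<N$ and $M\ge100k$.*

*(a) On $C_k(M)$, we have $f\ge1/20$, $\|\theta\|\ge M$, and*

$$e^{-1.04M}\le\tfrac1{10}we^m\le\psi\le we^m,\qquad-\nabla f=\psi\,(u+\zeta)\ \text{ with }\ \|\zeta\|\le e^{-0.9M}.$$

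*(b) Start GD in $S_k(M)$ with any positive step-sizes. As long as $m\le0$, it stays in $C_k(M)$ and its total advance is at most $1.03M$. As long as the step-sizes used sum to at most $e^{0.9M}$, it has $m\le-0.9M$.*

*(c) A step with both endpoints in $C_k(M)\cap\{m\le-2\}$ passes for every $c$.*

*(d) A step from $C_k(M)$ with advance $X\ge400M/(\delta_k\delta_{k+1})$ ends in $S_{k+1}(\delta_{k+1}X)$. It passes if $cX\psi\le w/3$.*

The new depth in (d) exceeds $100(k+1)$, so the lemma can be applied repeatedly. The near-cancellation in Eq. (4) lets GD-LS enter the chain from the origin.

**Lemma 3.** *Let $\|\theta_0\|\le\alpha\delta_{11}/400$. If $M:=\delta_{11}\alpha\eta\ge1100$, then the step of size $\eta$ from $\theta_0$ ends in $S_{11}(M)$. If also $\eta\alpha^2\le1/25$, it passes for every $c$.*

All our lower bounds build on these two lemmas.

## 5 Lower Bounds for GD-LS

### 5.1 Growing trial steps

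**Theorem 2.** *Let $(\bar\eta_t)$ be regular with ratio $r$, and suppose $\bar\eta_t\ge\kappa\ln^p(t+2)$ for all $t$, where $\kappa>0$ and $p>2$.*

*(a) On one fixed instance in $\mathbb R^4$, there is a $\theta_0$ such that, for all $c$ and $\beta$, GD-LS accepts every trial step, $\|\theta_t\|\to\infty$, and $f(\theta_t)\ge1/20$ for all $t$.*

*(b) If $\bar\eta_0$ exceeds a constant depending only on $(\kappa,p,r)$, there is an instance in $\mathbb R^4$ on which the same happens from $\theta_0=0$.*

*(c) Both parts have finite-sample versions. For every large $n=2^N$, there is a sample of size $n$ on which $f(\theta_t)\ge1/20$ for $n^{\Omega(\ln n)}$ iterations, with $D$, $1/\lambda$ and $\|\theta_0\|$ bounded independently of $n$.*

*Proof sketch.* We follow a one-parameter family of trajectories whose depths on plateau $k$ fill an interval $[M_k,2M_k]$. When the first of them is ready to leave, the deepest has barely moved. By continuity, every intermediate jump length occurs in the family. We keep a sub-interval whose new depths fill $[M_{k+1},2M_{k+1}]$. At that time the trial step is $\Omega(M_k^p)$, while passing requires only $2^{O(k)}M_k^2$. The nested intervals have a common point, as in the covering argument of Li & Yorke (1975). ∎

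Together, Theorems 1 and 2 show that the schedule $\bar\eta_t=C\ln^p(t+2)$, with $p\ge0$, is globally convergent on all instances **if and only if $p\le2$**. By part (c), the same threshold decides whether finite sums admit a guarantee independent of $n$.

Theorem 2 also covers the warm start $\bar\eta_{t+1}=r\eta_t$ with $r>1$. When every trial step is accepted, this rule equals the schedule $\bar\eta_0r^t$.

The growth that causes divergence here is also what accelerates logistic regression.

**Corollary 1.** *Suppose GD-LS with a regular schedule, started at $0$, minimizes the one-point logistic loss $\ln(1+e^{-\theta})$ at rate $O(1/(T\ln^pT))$ for some $p>2$. Then the same algorithm diverges on a GLM instance from some initialization.*

Thus no regular schedule gives both a polynomial speed-up on logistic regression and global convergence on the GLM. The loss-dependent rule of Theorem 1(c) gives both.

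### 5.2 A constant trial step

**Theorem 3.** *There is a fixed sample with six distinct points in $\mathbb R^4$ with the following property. If $c\,\eta_{\max}$ exceeds an absolute constant, there is a $\theta_0$ with $\|\theta_0\|=O(\ln(c\,\eta_{\max}))$ from which GD-LS has $f(\theta_t)\ge1/20$ for*

$$\exp\big(\Omega(\sqrt{\eta_{\max}/c})\big)$$

*iterations, for every $\beta$.*

This matches the exponent in Theorem 1(a) up to a constant factor. From the same $\theta_0$, GD(1/L) needs only $(c\,\eta_{\max})^{O(1)}\ln(1/\epsilon)$ iterations.

### 5.3 An infinite trial step

We now turn to the setting analyzed by Vaswani & Babanezhad (2025). Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Theorem 4.** *Let $\alpha=\delta_{11}/10^5$ and $\|\theta_0\|\le\alpha\delta_{11}/400$. Run GD-LS with $\eta_{\max}=\infty$ on $\mathcal D_{N,\alpha}$.*

*(a) If $N=\infty$, then for every $c$ we have $\|\theta_t\|\to\infty$ and $f(\theta_t)\ge1/20$ for all $t$. The same holds for any rule whose step-size is always at least half the largest passing one.*

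*(b) If $N$ is finite and large, and $c\ge1/2$, then $f(\theta_t)\ge1/20$ for at least $\mathrm{tow}(\log_2n-14)$ iterations, where $n=2^N$.*

On all these instances, GD(1/L) needs $O(\ln(1/\epsilon))$ iterations, with an absolute constant. Hence the constant $\mu$ in Theorem 3 of Vaswani & Babanezhad (2025) has no positive lower bound in terms of $d$, $D$, $\lambda$ and $\theta_0$. This does not contradict their theorem, but it refutes the comparison with GD(1/L) drawn from it. Part (a) also applies to the Polyak step-size $f/(c\|\nabla f\|^2)$, which is at least every passing step-size.

## 6 Conclusion

For a single sigmoid neuron, trial steps of order $\ln^2t$ are always safe, and no higher power of $\ln t$ is. A constant trial step costs $\exp(\Theta(\sqrt{\eta_{\max}/c}))$ in the worst case, and an infinite one can destroy convergence. Tying the trial step to the loss restores a guarantee.

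These are worst-case results, and their constants are large and unoptimized. The divergent instances have countable support, while on finite samples we prove lower bounds on the running time. Theorem 2 tunes one real parameter, and we do not claim that the bad values have positive measure. It remains open whether Theorem 2(b) needs a large first trial step, and what happens for schedules between $\ln^2t$ and its higher powers.

## References

- Armijo, L. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 1966.
- Asl, A. and Overton, M. L. Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optimization Methods and Software*, 2020.
- Auer, P., Herbster, M., and Warmuth, M. K. Exponentially many local minima for single neurons. *NeurIPS*, 1995.
- Burachik, R., Graña Drummond, L. M., Iusem, A. N., and Svaiter, B. F. Full convergence of the steepest descent method with inexact line searches. *Optimization*, 1995.
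- Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B., and Singh, A. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- Li, T.-Y. and Yorke, J. A. Period three implies chaos. *American Mathematical Monthly*, 1975.
- Lu, M., Aghaei, M., Raj, A., and Vaswani, S. Towards principled, practical policy gradient for bandits and tabular MDPs. arXiv:2405.13136, 2024.
- Mei, J., Gao, Y., Dai, B., Szepesvári, C., and Schuurmans, D. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.
- Vaswani, S. and Babanezhad, R. Armijo line-search can make (stochastic) gradient descent provably faster. *ICML*, 2025. arXiv:2503.00229.
- Vaswani, S., Mishkin, A., Laradji, I., Schmidt, M., Gidel, G., and Lacoste-Julien, S. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019.
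- Vaswani, S., Sun, Y., and Babanezhad, R. Convergence of steepest descent and Adam under non-uniform smoothness. *ICML*, 2026. arXiv:2605.30648.
- Yehudai, G. and Shamir, O. Learning a single neuron with gradient methods. *COLT*, 2020.

---

# Supplementary Material

## Organization of the Appendix

- A: Proofs for Sec. 2
- B: Proofs for Sec. 3
- C: Proofs for Sec. 4
- D: Proofs for Sec. 5

## A Proofs for Sec. 2

We have $e^{-|m|}/4\le\sigma'(m)\le\min\{1/4,e^{-|m|}\}$, and

$$\phi_x'=(\sigma-y_x)\sigma',\qquad\phi_x''=\sigma'\,[\sigma'+(\sigma-y_x)(1-2\sigma)].$$

Since $\sigma'+|1-2\sigma|\le1$, it follows that

$$|\phi_x'(m)|,\ |\phi_x''(m)|\le\sigma'(m),\qquad|\phi_x(m)-\phi_x(\pm\infty)|\le e^{-|m|}\ \text{ if }\pm m\ge0. \tag{5}$$

**Proof of Lemma 1.** Smoothness follows from Eq. (5). Let $Q=\mathbb E\langle x,\theta-\theta^*\rangle^2\ge\lambda\rho^2$ and $b=e^{-(D+\rho)}/4$. The logits at $\theta$ and $\theta^*$ lie in $[-D-\rho,D+\rho]$, where $b\le\sigma'\le1/4$. By the mean value theorem,

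$$\langle\nabla f(\theta),\theta-\theta^*\rangle\ge b^2Q,\qquad b^2Q/2\le f(\theta)\le Q/32.$$

For $\rho>0$, the Cauchy–Schwarz inequality gives

$$\|\nabla f\|^2\ge b^4Q^2/\rho^2\ge32\,b^4\lambda f=\tfrac\lambda8e^{-4(D+\rho)}f.$$

At $\rho=1$, we have $f\ge b^2\lambda/2=f_\circ$. Since $f$ is non-decreasing along rays from $\theta^*$, the same holds for $\rho\ge1$. ∎

## B Proofs for Sec. 3

**Proof of Theorem 1.** By Lemma 1, $\rho_{t+1}^2\le\rho_t^2+\eta_t^2\|\nabla f(\theta_t)\|^2$. Combining this with Eq. (1) gives Eq. (2). Lemma 1 and Eq. (1) also give

$$f_{t+1}\le\Big(1-\tfrac{c\,\underline\eta\,\lambda}{8}e^{-4(D+\rho_t)}\Big)f_t. \tag{6}$$

**Case (a).** Since $f_0\le1/2$, summing Eq. (2) gives $\rho_t\le\rho_0+\sqrt{\eta_{\max}/(2c)}$. Substitute this in Eq. (6).

In the other two cases, it suffices to bound the time until $f_t<f_\circ$. From then on $\rho_t<1$, and Eq. (6) gives a fixed linear rate.

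**Case (b).** For $s\le t$, summing Eq. (2) gives

$$\rho_t\le\rho_s+\sqrt{C(f_s-f_t)/c}\;\ln(t+2).$$

In particular, $\rho_s\le\rho_0+\sqrt{C/c}\,\ln(s+2)$. Let $\Delta=c/(64C)$ and fix $s$. While $f_s-f_t\le\Delta$, we have $\rho_t\le\rho_s+\frac18\ln(t+2)$. Eq. (6) then yields

$$f_{t+1}\le\big(1-b_s(t+2)^{-1/2}\big)f_t,$$

where $b_s>0$ depends only on $s$ and the listed parameters.

The series $\sum_t(t+2)^{-1/2}$ diverges. So there is a time $s'$, depending only on the same quantities, by which the loss has either dropped by more than $\Delta$ or fallen below $f_\circ$. Apply this repeatedly, starting from $s=0$. The first alternative occurs at most $1/\Delta$ times.

**Case (c).** While $f_t\ge f_\circ$, the trial step is at most $1/f_\circ$. Apply case (a) with $\eta_{\max}=1/f_\circ$ until the loss falls below $f_\circ$. ∎

## C Proofs for Sec. 4

**Properties of the instance.** We abbreviate $\omega_j=\omega_{u_j}$ and $\omega_\pm=\omega_{v_\pm}$. All labels are at least $0.98$, and $0.06\le\omega_-\le0.0603$. Let $W=\sum_jw_j\le2^{-9}$. Then $\omega_+/\omega_-=7-8W$, and Eq. (4) gives

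$$\|v_-+7v_+\|\le8W\|v_+\|+\frac{4.01\alpha+0.501W}{0.06}\le\frac1{32}.$$

Hence $\|v_-\|\le1$ and, for all $j$,

$$\langle v_+,u_j\rangle\ge\tfrac1{16},\qquad\langle v_-,u_j\rangle\le-\tfrac1{16}. \tag{7}$$

The fourth coordinate of $v_-$ is a fixed positive multiple of $\alpha$, so $|\theta_4^*|=O(1/\alpha)$. The vectors $u_{10},u_{11},v_+$ span the first three coordinates. Together with $v_-$, they have bounded norms, weights at least $2^{-11}$, and a determinant equal to a fixed non-zero multiple of $\alpha$. Thus $\lambda=\Omega(\alpha^2)$, uniformly in $N$.

Note that $w_x[\phi_x(-\infty)-\phi_x(+\infty)]=\omega_x$. Define

$$F=\omega_-+\sum_xw_x\phi_x(+\infty)\le0.0605.$$

By Eqs. (3) and (7), every logit on $S_k(M)$ has magnitude at least $0.98M$. The negative ones are exactly those of $v_-$ and $u_{k\pm1}$. By Eq. (5), with the convention $\omega_{N+1}=0$,

$$|f-F-\omega_{k-1}-\omega_{k+1}|\le e^{-0.98M}\quad\text{on }S_k(M). \tag{8}$$

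**Proof of Lemma 2.** Since $M\ge100k$ and $k\ge11$,

$$w\ge10e^{-M/100},\qquad\delta_k=w^2,\qquad\delta_{k+1}=w^2/4\ge25e^{-M/50}. \tag{9}$$

**Part (a).** On $C_k(M)$, we have $0\ge m\ge-1.03M+Y$. So $Y\le1.03M$, $m\ge-1.03M$, and $M\le\|\theta\|\le2M/\delta_k$. Eqs. (3) and (7) then show that:

- the logits of $u_{k-1}$ and $v_-$ are at most $-2M$;
- the logits of all points other than $u,u_{k-1},v_-$ are at least $2M$.

The point $v_-$ alone therefore gives $f\ge1/20$.

For $m\le0$, we have $y_u-\sigma(m)\in[0.48,1]$ and $\sigma'(m)\in[e^m/4,e^m]$. With Eq. (9), this proves the bounds on $\psi$. By Eq. (5), the points other than $u$ contribute at most $2e^{-2M}\le e^{-0.9M}\psi$ to the gradient norm.

**Part (b).** Initially $m\in[-1.011M,-0.98M]$. By (a), a step from $C_k(M)$ with advance $X$ increases $m$ by between $0.99X$ and $2X$.

Suppose that all earlier iterates lie in $C_k(M)$ and that the current one has $m\le0$. Then the total advance is at most $1.011M/0.99\le1.03M$. The terms $X\zeta$ add up to at most $1.03Me^{-0.9M}\le M/100$ in norm. So the current iterate also lies in $C_k(M)$.

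For the second claim, suppose that all earlier iterates have $m\le-0.9M$. Then $\psi\le e^{-0.9M}$ at each of them, so the total advance is at most $1$. The current iterate has $m\le-0.98M+2\le-0.9M$.

**Part (c).** For $m\le-2$, the formula for $\phi''$ gives $\phi_u''(m)\le-\sigma'(m)/2$. The segment joining the endpoints lies in $C_k(M)\cap\{m\le-2\}$, by convexity. On this segment, the second derivative of $f$ in the direction $u+\zeta$ of the step is at most

$$-0.98\cdot\tfrac18we^m+2e^{-2M}<0.$$

So $f$ is concave along the segment, and Eq. (1) holds even with $c=1$.

**Part (d).** Let $M'=\delta_{k+1}X\ge400M/\delta_k$. The new iterate is $Xu+(\theta+X\zeta)$. By (a) and Eq. (9), both $\|\theta\|$ and $X\|\zeta\|$ are at most $M'/200$. So the new iterate lies in $S_{k+1}(M')$.

Before the step, $\phi_u(m)\ge\phi_u(0)\ge\phi_u(+\infty)$. The logit bounds in (a) then give $f\ge F+\omega_{k-1}-e^{-2M}$. After the step, Eq. (8) gives $f\le F+\omega_k+\omega_{k+2}+e^{-2M}$.

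Since $\omega_{k-1}\ge1.92w$ and $\omega_k+\omega_{k+2}\le1.25w$, the loss drops by at least $w/2$. Eq. (1) requires a drop of only $cX\psi\|u+\zeta\|^2\le1.01\,w/3$. ∎

**Proof of Lemma 3.** The gradient is $1$-Lipschitz, so Eq. (4) gives $-\nabla f(\theta_0)=\alpha(u_{11}+\zeta)$ with $\|\zeta\|\le3\delta_{11}/400$. The new iterate is within $1+3M/400\le M/100$ of $(M/\delta_{11})u_{11}$.

We have $f(\theta_0)\ge\frac12(0.48)^2-\|\theta_0\|\ge0.114$. By Eq. (8), the new loss is at most $0.062$. The required drop is at most $1.01\,\eta\alpha^2<0.05$. ∎

## D Proofs for Sec. 5

### D.1 Proof of Theorem 2

We analyze plain GD with step-sizes $\bar\eta_t$, whose iterates depend continuously on $\theta_0$ and $\alpha$. We find a trajectory on which every step passes for every $c$. This is then also the trajectory of GD-LS.

Given $M_{11}$, define

$$X_k=\frac{800M_k}{\delta_k\delta_{k+1}},\qquad M_{k+1}=\delta_{k+1}X_k.$$

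Then $M_{k+1}\ge4^kM_k$, and $X_k^2/w_{k+1}$ is a constant multiple of $2^{9k}M_k^2$. Since $p>2$, there is a constant $M^*(\kappa,p,r)$ such that $M_{11}\ge M^*$ implies, for all $k\ge11$,

$$M_k\ge100k,\qquad e^{M_k/10}\ge4r^3,\qquad\min\{e^{M_k/4},\,\kappa(M_k/4)^p\}\ge\frac{12X_k^2}{w_{k+1}}. \tag{10}$$

The trajectories are indexed by a parameter $a\in I_{11}=[M_{11},2M_{11}]$. We construct nested compact intervals $I_k$ and increasing times $t_k$ with three properties:

1. There is a continuous map $M(\cdot)$ from $I_k$ *onto* $[M_k,2M_k]$ such that $\theta_{t_k}(a)\in S_k(M(a))$.
2. For $a\in I_k$ and $t<t_k$, step $t$ passes for every $c$, and $f(\theta_t)\ge1/20$.
3. $\bar\eta_{t_k}\le e^{M_k}$.

**Base case for (a).** Fix $\alpha=10^{-4}$ and $M_{11}=\max\{M^*,\ln\bar\eta_0\}$. Set $\theta_0=(a/\delta_{11})u_{11}$ and $t_{11}=0$.

**Base case for (b).** Set $\theta_0=0$, $M_{11}=\bar\eta_0^{1/3}$, $\alpha=a/(\delta_{11}\bar\eta_0)$ and $t_{11}=1$. If $\bar\eta_0$ is large enough in terms of $(\kappa,p,r)$, then

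$$M_{11}\ge M^*,\qquad\alpha\le10^{-4},\qquad\bar\eta_0\alpha^2\le\tfrac1{25},\qquad\bar\eta_1\le r\bar\eta_0\le e^{M_{11}}.$$

Lemma 3 gives the three properties with $M(a)=a$.

**Inductive step.** Let $k<N$, and write $m_t(a)=\langle u_{k+1},\theta_t(a)\rangle$. Define

$$\ell_t=\ln\frac{20X_k}{w\bar\eta_t},\qquad\tau=\min\Big\{t\ge t_k:\ \max_{a\in I_k}m_t(a)\ge\min\{\ell_t,-2\}\Big\}.$$

By Lemma 2(b), each trajectory lies in $C_k(M(a))$ for $t_k\le t<\tau$, and its total advance is bounded. Each advance is at least $\bar\eta_0e^{-1.04M(a)}$. Hence $\tau$ is finite.

*Step 1: the deepest trajectory has barely moved.* Apply Lemma 2(a) and (b) to a trajectory of depth $M_k$. This gives

$$\sum_{t=t_k}^{\tau-2}\bar\eta_t\le1.03M_ke^{1.04M_k}\le e^{1.1M_k}.$$

By regularity, each of the remaining step-sizes up to time $\tau+1$ is at most $r^3e^{1.1M_k}$. If the sum above is empty, this follows from property 3. By Eq. (10),

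$$\sum_{t=t_k}^{\tau+1}\bar\eta_t\le4r^3e^{1.1M_k}\le e^{1.2M_k}. \tag{11}$$

Choose $a_0\in I_k$ of depth $2M_k$. By Eq. (11) and Lemma 2(b), $m_\tau(a_0)\le-1.8M_k$. Thus $\bar\eta_\tau we^{m_\tau(a_0)}\le1$. It follows that $m_\tau(a_0)<\ell_\tau$, and that the advance of $a_0$ at time $\tau$ is at most $1$.

*Step 2: the trial step at time $\tau$ is large.* Suppose that $\sum_{t=t_k}^{\tau}\bar\eta_t\le e^{M_k/2}$. Lemma 2(b) would give $m_\tau(a)\le-0.9M_k$ for all $a\in I_k$, and hence $\bar\eta_\tau we^{m_\tau(a)}\le1$. This contradicts the definition of $\tau$.

Since the schedule is non-decreasing, we conclude that

$$(\tau+1)\,\bar\eta_\tau>e^{M_k/2}. \tag{12}$$

So either $\bar\eta_\tau\ge e^{M_k/4}$ or $\tau+1\ge e^{M_k/4}$. In the second case, $\bar\eta_\tau\ge\kappa(M_k/4)^p$. In both cases, Eq. (10) gives

$$\bar\eta_\tau\ge12X_k^2/w. \tag{13}$$

In particular, $\ell_\tau\le-2$.

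*Step 3: choosing the next interval.* By the definition of $\tau$, some $a\in I_k$ has $m_\tau(a)\ge\ell_\tau$. Move from $a_0$ towards it, and stop at the first parameter $a_1$ with $m_\tau(a_1)=\ell_\tau$.

Between $a_0$ and $a_1$, we have $m_t\le-2$ for all $t_k\le t\le\tau$. By Lemma 2(a)–(c), these iterates lie in $C_k(M(a))$ and have loss at least $1/20$, and the steps before time $\tau$ pass.

The advance $X(a)$ at time $\tau$ is continuous in $a$. It satisfies $X(a_0)\le1$ and $X(a_1)\ge\bar\eta_\tau we^{\ell_\tau}/10=2X_k$. So some compact interval $I_{k+1}$ between $a_0$ and $a_1$ is mapped by $X(\cdot)$ exactly onto $[X_k,2X_k]$.

On $I_{k+1}$, we have $X\ge400M(a)/(\delta_k\delta_{k+1})$. Eq. (13) gives $X\psi=X^2/\bar\eta_\tau\le w/3$. By Lemma 2(d), step $\tau$ passes for every $c$ and ends in $S_{k+1}(\delta_{k+1}X(a))$. This proves properties 1 and 2 with $t_{k+1}=\tau+1$. Property 3 follows from Eq. (11).

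**Conclusion.** For $N=\infty$, choose $a\in\bigcap_kI_k$. Every step passes and the loss stays at least $1/20$. By Lemma 2(a), $\|\theta_t\|\ge M_k$ for $t_k\le t<t_{k+1}$. This proves (a) and (b).

For finite $N$, choose $a\in I_N$. The interval $I_{11}$ does not depend on $N$, so $D$, $1/\lambda$ and $\|\theta_0\|$ are bounded uniformly. By Eq. (12),

$$\bar\eta_0(2r)^{t_N}\ge t_N\bar\eta_{t_N}>e^{M_{N-1}/2}.$$

Since $M_{N-1}=2^{\Omega(N^2)}$, we get $t_N=n^{\Omega(\ln n)}$. This proves (c). ∎

### D.2 Proof of Corollary 1

Let $g(\theta)=\ln(1+e^{-\theta})$. For $\theta\ge0$, both $g$ and $|g'|$ lie in $[e^{-\theta}/2,e^{-\theta}]$. By Eq. (1),

$$\theta_{t+1}-\theta_t\le\frac{g(\theta_t)}{c\,|g'(\theta_t)|}\le\frac2c.$$

Also $\theta_{t+1}-\theta_t\le\bar\eta_te^{-\theta_t}$. Together these give $e^{\theta_{t+1}}-e^{\theta_t}\le e^{2/c}\bar\eta_t$. Summing over $t$,

$$g(\theta_T)\ge\frac1{2+2e^{2/c}\,T\bar\eta_T}.$$

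The assumed rate therefore forces $\bar\eta_t\ge\kappa\ln^p(t+2)$ for all $t$ and some $\kappa>0$. Apply Theorem 2(a). ∎

### D.3 Proof of Theorem 3

Take $N=13$, $\alpha=10^{-4}$ and $k=11$. Let $M=\frac12\ln(c\,\eta_{\max})$ and $\theta_0=(M/\delta_{11})u_{11}$, so that $m(\theta_0)=-M$. For large $c\,\eta_{\max}$, Lemma 2(a) applies. The advance $X$ of the first trial step satisfies

$$X\ge\frac w{10}\sqrt{\frac{\eta_{\max}}c}\ge\frac w{10}e^M\ge\frac{400M}{\delta_{11}\delta_{12}},\qquad cX\psi\le c\,\eta_{\max}w^2e^{-2M}=w^2\le\frac w3.$$

By Lemma 2(d), this step passes and ends in $S_{12}(M')$ with $M'=\Omega(\sqrt{\eta_{\max}/c})$. By Lemma 2(b), the next $\lfloor e^{0.9M'}/\eta_{\max}\rfloor$ iterates lie in $C_{12}(M')$, where $f\ge1/20$. This number is $\exp(\Omega(\sqrt{\eta_{\max}/c}))$. ∎

### D.4 Proof of Theorem 4

**Part (a).** By Lemma 3, the step-size $1/(25\alpha^2)$ passes at $\theta_0$ and gives depth $4000$. So any step-size at least half the largest passing one ends in $S_{11}(M)$ with $M\ge2000$.

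Now let $\theta\in S_k(M)$ with $k<N$ and $M\ge100k$. Here $\psi\le we^{-0.98M}$. By Eq. (9),

$$\frac{400M}{\delta_k\delta_{k+1}}\le Me^{M/25}\le\tfrac12e^{0.9M}.$$

By Lemma 2(d), the step with advance $e^{0.9M}$ passes. The step actually taken thus has advance at least $\frac12e^{0.9M}$. It ends in $S_{k+1}(M')$ with $M'\ge\frac12\delta_{k+1}e^{0.9M}\ge2^M$. Induction and Lemma 2(a) prove (a).

**Part (b).** The same induction reaches $S_N(M)$ with $M\ge\mathrm{tow}(N-11)$. In particular, every factor $2^{O(N)}$ below is $M^{o(1)}$.

Let $z=u_{N-2}$. For the rest of the proof, $w$, $y$, $\phi$ and $m$ denote the weight, label, loss and logit of $z$. Let $m^*=\langle z,\theta^*\rangle\in[32,33]$.

*Step 1: the next iterate has $m\in[-1,0]$.* On $S_N(M)$, the logit of $u_{N-1}$ lies in $[-4.02M,-3.98M]$. Every other logit has magnitude at least $100M$, by Eq. (7) and because $\langle u_j,u_N\rangle\ge164\delta_N$ for $j\le N$, $j\ne N-1$. Hence

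$$-\nabla f=\psi'\,(u_{N-1}+\zeta),\qquad0<\psi'\le e^{-3M},\qquad\|\zeta\|\le e^{-M}.$$

Consider a displacement $X(u_{N-1}+\zeta)$ with $X\ge6M$. By Eqs. (3) and (7), the logit of $v_-$ is at most $-M$. The logits of $v_+$, $u_{N-1}$ and all $u_j$ with $j\le N-3$ are at least $M$.

The logits of $z$ and $u_N$ both start at $(1\pm0.002)M/\delta_N$. They decrease linearly in $X$, at rates $(1+o(1))\delta_{N-2}$ and $(1+o(1))\delta_{N-2}/4$ respectively. So the logit of $u_N$ is at least $M$ while $m\ge-1$, and $m=0$ occurs at some $X\in[6M,2M/\delta_N^2]$.

Changing the sign of the logit of $u_{N-1}$ lowers the loss by $\omega_{N-1}\in[0.249w,0.25w]$, up to $O(e^{-M})$. Moreover, $\phi_x(+\infty)\le e^{-64}$ for every chain point. We obtain two conclusions:

- At $m=0$, we have $\phi(m)\le1/8$. The loss drops by at least $w/10$, and the required drop is at most $e^{-M}$. So this step passes.
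- For $m\le-1$, we have $\phi(m)\ge0.267$. The loss increases, so these steps fail.

The largest passing step therefore ends with $m\in[-1,0]$, and with all other logits of magnitude at least $M$.

*Step 2: fitting $z$ takes many iterations.* Consider the Newton map $\mathcal N(m)=m+(y-\sigma(m))/\sigma'(m)$. On $[-1,0]$, it is at most $5.1<m^*$. On $[0,m^*)$, it is below $m^*$ by strict concavity of $\sigma$. As $m\to m^*$,

$$\frac{m^*-\mathcal N(m)}{(m^*-m)^2}\to-\frac{\sigma''(m^*)}{2\sigma'(m^*)}>0.$$

Write $q=m^*-m$. By compactness, there is an absolute constant $b\in(0,1)$ with $m^*-\mathcal N(m)\ge2bq^2$ on $[-1,m^*]$.

Suppose that $m\ge-1$, that $q\ge M^{-1/4}$, and that all other logits have magnitude at least $3M/4$. Then $w|\phi'(m)|\ge M^{-1/3}$, and $\nabla f=w\phi'(m)(z+\zeta)$ with $\|\zeta\|\le e^{-M/2}$.

Any passing step has length at most $f/(c\|\nabla f\|)\le2M^{1/3}$. The other points remain saturated during this step, so the loss drops by at most $w\phi(m)+e^{-M/2}$. Eq. (1) and $c\ge1/2$ then bound the new logit $m'$:

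$$m\le m'\le m+\frac{\phi(m)}{c\,|\phi'(m)|}+e^{-M/4}\le\mathcal N(m)+e^{-M/4}.$$

Hence the new gap satisfies $q'\ge2bq^2-e^{-M/4}\ge bq^2$.

Initially $q\ge1$, so after $j$ such steps $q\ge b^{2^j}$. The other logits have moved by at most $3jM^{1/3}$. The three suppositions therefore persist for

$$\log_2\log_2M-O(1)\ge\mathrm{tow}(N-14)$$

iterations. Throughout, the logit of $v_-$ is at most $-3M/4$, so $f\ge1/20$. ∎
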